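# How fast can the interval grow? Estimating a bounded drift from a diffusion's visits to a window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent one-dimensional diffusion, with constant noise and bounded Lipschitz drift, is observed only while it is in a fixed interval. The times of observation are recorded. Let $J$ be the time spent in the interval. An estimator that is strongly consistent for every such drift, uniformly out to distance $\varphi(J)$ from the interval, exists if and only if $\varphi(J)=o((\log J)^{4/5})$. For given bounds on the drift and its Lipschitz constant, the minimax error at distance $z\ge1$, after a large occupation time $n$, is of order $\min\{1,\ z/\log n+z^5/(\log n)^4\}$. The last term comes from fine oscillations of the drift. They cannot be detected, but they displace the apparent position of what lies behind them.

## 1. INTRODUCTION

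A recurrent diffusion reveals its drift on any interval in which it is watched. Consider

$$dx_t=g(x_t)\,dt+\sigma\,dw_t \tag{1.1}$$

and fix a *window* $[\lambda_1,\lambda_2]$. Geman [8] constructed a sieve estimator that converges almost surely to $g$ on the window, for every Lipschitz recurrent drift. His likelihood involves only the path inside the window, and his sieve grows with the occupation time

$$J(t)=\int_0^t 1_{[\lambda_1,\lambda_2]}(x_s)\,ds .$$

Both are functions of the *record*

$$\bar x_s=\min\{\max\{x_s,\lambda_1\},\lambda_2\},\qquad s\le t. \tag{1.2}$$

In that theorem the sieve grows and the interval of estimation stays fixed. But the flat stretches of $J$ are the durations of the excursions away from the window, and these depend on the drift outside it. This paper determines how fast the interval of estimation can grow while the window stays fixed. For bounded Lipschitz recurrent drifts:

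(1) the interval can be widened by $o((\log J(t))^{4/5})$, with uniform almost sure convergence;

(2) no estimator based on the record does this, for all such drifts, at a positive multiple of $(\log J(t))^{4/5}$.

Here is an informal account of the exponent. After occupation time $n$, oscillations of $g$ at distance $z$ go unnoticed if their wavelength is below about $h=z/\log n$. A Lipschitz oscillation of this wavelength has amplitude $h$, so linearization suggests that estimation is possible up to distance $o(\log n)$. That suggestion is wrong. The potential $\int g$ oscillates with amplitude $h^2$, and this slows the diffusion by a relative amount $h^4$ (Lifson and Jackson [15]). Everything behind an oscillating stretch of length $z$ therefore seems displaced by $zh^4=z^5/(\log n)^4$. I show that this displacement cannot be corrected, and that nothing worse can happen.

Where the process is seen, much more than consistency is now known. See Dalalyan [5], Löcherbach, Loukianova and Loukianov [16], and, for censored paths such as (1.2), Huang [10]. Newton and Vega Coso [18] obtain sharp polynomial rates from exit data when the starting points cover the region of interest.

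Where the process is not seen, Krein's theory of strings shows that the law of the excursion durations determines the drift (Kotani and Watanabe [13]). Bal and Chou [3] and Fok and Chou [7] study reconstruction from exit time distributions and find it badly conditioned. Logarithmic stability, instability and statistical rates are known for related boundary problems (Mandache [17], Koch, Rüland and Salo [12], Daudé, Kamran and Nicoleau [6], Abraham and Nickl [1]). Those estimates concern a fixed region, and they lead one to expect a logarithmic rate at a fixed distance. The contribution here is the sharp dependence on a growing distance. To my knowledge the term $z^5/(\log n)^4$ and the exponent $4/5$ are new.

## 2. STATEMENT OF MAIN RESULTS

The constant $\sigma>0$ can be read from the quadratic variation of the record, so rescale to $\sigma=1$. Suppose that the process starts inside the window, and take $\lambda_1<x_0=0<\lambda_2$. Write $G(y)=\int_0^y g$. For $M,L>0$, let $\mathcal G(M,L)$ be the class of drifts satisfying:

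**A1.** $|g(x)|\le M$ and $|g(x)-g(y)|\le L|x-y|$ for all $x,y$.

**A2.** $\int_0^\infty e^{-2G}=\int_{-\infty}^0e^{-2G}=\infty$.

A2 is recurrence. The bound $M$ is an addition to Geman's assumptions. It excludes drifts such as $g(x)=-x$, for which the path itself only reaches a distance of order $\sqrt{\log J(t)}$.

A *window estimator* is a family $\hat g_t(y)$ that, for each $y$, is progressively measurable with respect to the record. Given a function $\varphi\ge0$, put

$$I_t=[\lambda_1-\varphi(J(t)),\ \lambda_2+\varphi(J(t))].$$

**Theorem 1.** (a) *There is a window estimator, not depending on $M$, $L$ or $\varphi$, with the following property. If $g$ satisfies A1 and A2 and $\varphi(n)=o((\log n)^{4/5})$, then*

$$\sup_{y\in I_t}|\hat g_t(y)-g(y)|\to0\qquad(t\to\infty) \tag{2.1}$$

*almost surely.*

(b) *Suppose that $\limsup_{n\to\infty}\varphi(n)/(\log n)^{4/5}>0$. For every $M,L>0$ and every window estimator there is a $g\in\mathcal G(M,L)$ under which (2.1) fails with probability at least $1/4$.*

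The error can be found at every distance $z\geq 1$. Let $t_n=\inf\{t:J(t)\ge n\}$, and define

$$\mathcal R_n(z)=\inf_{\hat\gamma}\ \sup_{g\in\mathcal G(M,L)}E_g|\hat\gamma-g(\lambda_2+z)|,\qquad 
\omega(z,\Lambda)=\min\Big\{1,\ \frac z\Lambda+\frac{z^5}{\Lambda^4}\Big\}.$$

The infimum is over measurable functions of the record up to time $t_n$.

**Theorem 2.** *There are positive constants $c,C,n_0$, depending only on $M,L,\lambda_1,\lambda_2$, such that*

$$c\,\omega(z,\log n)\le\mathcal R_n(z)\le C\,\omega(z,\log n)\qquad\text{for all }n\ge n_0,\ z\ge1 .$$

Thus the error grows linearly in $z$ up to $(\log n)^{3/4}$, then like $z^5$ up to $(\log n)^{4/5}$, where it becomes of order one. For comparison, a Brownian path travels a distance of order $n$ by time $t_n$.

## 3. PROOF OF THE THEOREMS

Let $g$ satisfy A1 on $[0,\infty)$. Let $u_s(y)$ be the Laplace transform, at $s>0$, of the time taken to reach $0$ from $y\geq 0$. It is positive, has negative derivative, and solves $\frac12u''+gu'=su$. Put

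$$\Phi_g(s)=-\tfrac12u_s'(0),\qquad D(\Phi,\tilde\Phi)=\sup_{s\ge1/2}|\Phi(s)-\tilde\Phi(s)|/s .$$

The function $\Phi_g$ is continuous, and (3.8) and Lemma 3(i) below give

$$0\le\Phi_g(s)\le2\sqrt{2s}+M. \tag{3.1}$$

I use the following facts of excursion theory (Itô and McKean [11], Chapter 6). Assume A1 and A2, and let $V_t$ be the occupation density at $0$. Indexed by $V$, the durations of the excursions above $0$ form a Poisson process whose characteristic measure $\Pi_g$ satisfies

$$\Phi_g(s)=\int_0^\infty(1-e^{-s\zeta})\,\Pi_g(d\zeta). \tag{3.2}$$

The excursions below $0$ form an independent Poisson process, whose law depends only on the restriction of $g$ to $(-\infty,0]$. The increments of $J$ over successive units of $V$ are independent and identically distributed, with mean $\int_{\lambda_1}^{\lambda_2}e^{2G}$.

Everything rests on two deterministic lemmas. Their proofs are deferred. For measures, $\|\cdot\|$ is the total variation norm.

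**Lemma 1.** *Let $g_1,g_2$ satisfy A1 on $[0,\infty)$, and let $0<z_0\le1$. If $\Lambda>0$ and $D(\Phi_{g_1},\Phi_{g_2})\le e^{-\Lambda}$, then*

$$|g_1(z)-g_2(z)|\le C\,\omega(z,\Lambda)\qquad\text{for all }z\ge z_0,$$

*where $C$ depends only on $M,L,z_0$.*

**Lemma 2.** *There are positive $c,C,\Lambda_0$, depending only on $M,L$, with the following property. For $\Lambda\ge\Lambda_0$ and $z\ge1$ there are $g_1,g_2$, vanishing on $(-\infty,z/2]$, with*

$$|g_1(z)-g_2(z)|\ge c\,\omega(z,\Lambda).$$

*Moreover, if $g_0$ satisfies A1 and vanishes outside $[0,a_0]$, where $0\le a_0\le z/4$, then $g_0+g_j\in\mathcal G(M,L)$ and*

$$\|\Pi_{g_0+g_1}-\Pi_{g_0+g_2}\|\le Ce^{4Ma_0-\Lambda}.$$

Note that multiplying $z$ or $\Lambda$ by a constant changes $\omega$ by at most a constant factor.

**The estimator and the upper bounds.** For $N$ a power of two, put mass $1/N$ at the duration of each excursion above $0$ made before $V$ reaches $N$. Call this measure $\hat\Pi_N$, and define $\hat\Phi_N$ from it by (3.2). Then

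$$D(\hat\Phi_N,\Phi_g)\le\int_0^\infty e^{-\zeta/2}\,|\hat\Pi_N(\zeta,\infty)-\Pi_g(\zeta,\infty)|\,d\zeta .$$

The difference in the integrand has mean zero and variance $\Pi_g(\zeta,\infty)/N$. By Cauchy–Schwarz, $ED^2\le4\Phi_g(1/2)/N$. Hence

$$P\{D(\hat\Phi_N,\Phi_g)>N^{-1/4}\}\le4(2+M)N^{-1/2}. \tag{3.3}$$

The estimator is a distance fit over a sieve. Let $S_j$ be the set of functions on $[0,\infty)$ satisfying A1 with $M=L=j$. By (3.1), the functions $\Phi_f(s)/s$ lie in the separable space $C_0[1/2,\infty)$. So we may fix $f_{j1},f_{j2},\ldots$ in $S_j$ whose transforms are $D$-dense in $\{\Phi_f:f\in S_j\}$.

At time $t$, let $N$ be the largest power of two not exceeding $V_t$. On $[0,\infty)$, let $\hat g_t$ be the lexicographically first $f_{ji}$ with $D(\Phi_{f_{ji}},\hat\Phi_N)<2N^{-1/4}$. Use $0$ if there is none, or if $V_t<1$. Treat the negative half-line by reflection. This is a window estimator.

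Outside the event in (3.3), the selected $j$ is at most $j_0=\lceil\max(M,L)\rceil$, and $D(\Phi_{\hat g_t},\Phi_g)\le3N^{-1/4}$. For large $N$, Lemma 1 gives

$$|\hat g_t(y)-g(y)|\le C\,\omega(y,\log N)\qquad(y\ge z_0). \tag{3.4}$$

By Borel–Cantelli, (3.4) almost surely holds for all large $t$. By the strong law, $J(t)=O(N)$. Under the hypothesis of Theorem 1(a), the error therefore tends to zero uniformly on $[z_0,\lambda_2+\varphi(J(t))]$. On $[0,z_0]$ it exceeds the error at $z_0$ by at most $2j_0z_0$. Since $z_0$ is arbitrary, Theorem 1(a) follows.

For Theorem 2, truncate $\hat g_{t_n}(\lambda_2+z)$ to $[-M,M]$. Markov's inequality, applied to $J$ at the time when $V$ reaches $\lceil\sqrt n\rceil$, gives $P(V_{t_n}<\sqrt n)\le Cn^{-1/2}$ uniformly on $\mathcal G(M,L)$. Sum (3.3) over the powers of two $N\ge\sqrt n/2$ and apply (3.4). The risk is at most $C\omega(z,\log n)+Cn^{-1/4}$, and the first term dominates.

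**The lower bounds.** In this part, move the origin to $\lambda_2$. Take the pair $g_0+g_1$, $g_0+g_2$ of Lemma 2, with $\Lambda=3\log n$. Both drifts vanish to the left of the origin.

Couple the two processes so that they share the path up to the first visit to the origin and all the excursions below it. Their Poisson processes of upper durations can be made to agree up to local time $n^2$, except with probability

$$n^2\|\Pi_{g_0+g_1}-\Pi_{g_0+g_2}\|\le Ce^{4Ma_0}/n.$$

These ingredients determine the record up to that local time. The occupation time accumulated by then has a law independent of the pair, and exceeds $n$ with probability tending to one.

So for $n\ge n_0(a_0)$ the two records agree up to $t_n$ with probability at least $3/4$. For any $\hat\gamma$ based on that record, it follows that

$$\max_{j=1,2}P_{g_0+g_j}\big\{|\hat\gamma-g_j(z)|\ge\tfrac c2\,\omega(z,3\log n)\big\}\ge\tfrac38 . \tag{3.5}$$

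Taking $g_0=0$ completes the proof of Theorem 2.

For Theorem 1(b), choose $\epsilon>0$ such that $\varphi(n)\ge z_n:=\epsilon(\log n)^{4/5}$ for an unbounded set of $n$. At $z=z_n$, the threshold in (3.5) is at least a constant $c_1>0$ that does not depend on $g_0$. We build $g$ in stages, starting from zero.

At stage $i$, let $g_0$ be the current drift, supported in $[0,a_0]$. Choose $n=n_i\ge\max(i,n_0(a_0))$ in the unbounded set, with $z_n\ge\max(1,4a_0)$. By (3.5), for one of the drifts $\tilde g=g_0+g_j$ the event

$$\Omega_i=\{|\hat g_{t_n}(z_n)-\tilde g(z_n)|\ge c_1\}$$

has probability at least $3/8$. Since $\tilde g$ is recurrent, there is $b_i>\max(i,z_n)$ such that $\int_0^{b_i}e^{-2\tilde G}\ge i$ and the path stays below $b_i$ until $t_n$ with probability at least $7/8$. Keep $\tilde g$ up to $b_i$, then bring it to zero with slope $\pm L$. This is the new current drift.

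Later stages change nothing on $(-\infty,b_i]$. So the limit $g$ belongs to $\mathcal G(M,L)$, and $P_g(\Omega_i)\ge1/4$ for every $i$. With probability at least $1/4$, infinitely many $\Omega_i$ occur, and then (2.1) fails. ∎

**Preparation for Lemmas 1 and 2.** For complex $\kappa$ consider the system

$$Y'=\begin{pmatrix}\kappa&-g\\-g&-\kappa\end{pmatrix}Y. \tag{3.6}$$

Let $T(y,\kappa)$ be its fundamental matrix, with $T(0,\kappa)=I$. It is entire in $\kappa$, real for real $\kappa$, and has determinant one. Also

$$T_{22}(\kappa)=T_{11}(-\kappa),\qquad T_{21}(\kappa)=T_{12}(-\kappa). \tag{3.7}$$

On the imaginary axis, therefore, $|T_{11}|^2=|T_{22}|^2=1+|T_{12}|^2$, and the operator norm satisfies $|T_{11}|\le\|T\|\le2|T_{11}|$.

Every solution obeys

$$(|Y_1|^2-|Y_2|^2)'=2\,\mathrm{Re}\,\kappa\,(|Y_1|^2+|Y_2|^2).$$

For $\mathrm{Re}\,\kappa\ge0$ this gives $|T_{11}|\ge1$, and $\ell=T_{21}/T_{11}$ satisfies $|\ell|<1$. For $\mathrm{Re}\,\kappa>0$ it shows that a nonzero solution is in $L^2[0,\infty)$ exactly when $|Y_1|<|Y_2|$ everywhere. By Weyl's theorem for Dirac systems [14], there is one such solution up to a factor, and its ratio $r(y,\kappa)=Y_1/Y_2$ is analytic in $\kappa$. This *reflection coefficient* depends only on $g$ to the right of $y$.

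For $\kappa=\sqrt{2s}$, the vector $e^G(-u_s-u_s'/\kappa,\ u_s-u_s'/\kappa)$ is such a solution. Hence

$$\Phi_g(\kappa^2/2)=\frac\kappa2\,\frac{1+r(0,\kappa)}{1-r(0,\kappa)} . \tag{3.8}$$

From (3.6) and $\det T=1$,

$$r'=2\kappa r-g(1-r^2),\qquad \ell'=-2\kappa\ell-g(1-\ell^2),\qquad \ell(0)=0, \tag{3.9}$$

$$r(0)=-\frac{T_{12}(y)}{T_{11}(y)}+\frac{r(y)}{T_{11}(y)^2\,(1-\ell(y)r(y))}. \tag{3.10}$$

Finally, $T_{11}=e^{\kappa y+A}$, where $A(y,\kappa)=-\int_0^yg\ell$. In the closed right half-plane $|A|\le My$. So, with $\nu(\xi)=\log|T_{11}(y,i\xi)|\in[0,My]$,

$$\mathrm{Re}\,A(y,\kappa)=\frac1\pi\int\frac{\mathrm{Re}\,\kappa}{|\kappa-i\xi|^2}\,\nu(\xi)\,d\xi\ \ge0\qquad(\mathrm{Re}\,\kappa>0). \tag{3.11}$$

**Lemma 3.** *Assume A1 on $[0,\infty)$ and $\mathrm{Re}\,\kappa>0$. The constant $C$ depends only on $M,L$.*

(i) *Both $|r|$ and $|\ell|$ are at most $M/\mathrm{Re}\,\kappa$, and at most $1-\mathrm{Re}\,\kappa/(2\,\mathrm{Re}\,\kappa+M)$. Also $1-|r(0)|^2\ge e^{-2My}(1-|r(y)|^2)$.*

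(ii) *If $\mathrm{Re}\,\kappa\ge M$, then*

$$\Big|r-\frac g{2\kappa}\Big|+\Big|\ell+\frac g{2\kappa}\Big|\le\frac C{|\kappa|}\Big(e^{-y\,\mathrm{Re}\,\kappa}+\frac1{\mathrm{Re}\,\kappa}\Big).$$

(iii) *If $k\ge\max(1,M)$, then $\int_{|\xi|>k}\nu\le C(1/k+y/k^2)$.*

*Proof.* (i) The first bound follows by variation of constants in (3.9), from $0$ for $\ell$ and from $\infty$ for $r$. For $\delta=1-|\ell|^2$, (3.9) gives

$$\delta'\ge4\,\mathrm{Re}\,\kappa\,(1-\delta)-2M\delta.$$

For $\delta=1-|r|^2$ the same lower bound holds for $-\delta'$. In the first case $\delta(0)=1$, and in the second $\delta$ stays positive on $[0,\infty)$. In both cases, then, $\delta\ge2\,\mathrm{Re}\,\kappa/(2\,\mathrm{Re}\,\kappa+M)$. The last assertion follows from $\delta'\le2M\delta$ in the second case.

(ii) The differences $e_1=r-g/(2\kappa)$ and $e_2=\ell+g/(2\kappa)$ are bounded and satisfy

$$e_1'=(2\kappa+gr)e_1+\frac{g^2r-g'}{2\kappa},\qquad e_2'=(-2\kappa+g\ell)e_2+\frac{g'-g^2\ell}{2\kappa}.$$

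Integrate from $\infty$ and from $0$ respectively, using $|gr|,|g\ell|\le\mathrm{Re}\,\kappa$.

(iii) This is a version of the trace identities of scattering theory. For real $\kappa\ge\max(1,M)$, (3.9) and an integration by parts give

$$2\kappa A=\int_0^yg^2-\int_0^yg^2\ell^2+g(y)\ell(y)-\int_0^yg'e_2+\frac1{2\kappa}\int_0^yg'g
=\int_0^yg^2+O\Big(\frac1\kappa+\frac y{\kappa^2}\Big).$$

Letting $\kappa\to\infty$ in (3.11) shows that $\frac2\pi\int\nu=\int_0^yg^2$. Subtracting, we get

$$\int\frac{\xi^2}{\kappa^2+\xi^2}\,\nu(\xi)\,d\xi=O(1/\kappa+y/\kappa^2).$$

Take $\kappa=k$. ∎

**Proof of Lemma 1.** Constants may depend on $M,L,z_0$. Put $k=\Lambda/(80z)$. It suffices to prove

$$|g_1(z)-g_2(z)|\le C(1/k+z/k^4).$$

The left side is at most $2M$, so we may assume that $1/k+z/k^4$ is smaller than any convenient constant. In particular $k$ and $\Lambda$ are large.

Write $T_j,r_j,\ell_j,A_j,\nu_j$ for the quantities belonging to $g_j$ at $y=z$. Put $\Delta(\kappa)=r_2(0,\kappa)-r_1(0,\kappa)$. For real $\kappa\ge1$, (3.8) and Lemma 3(i) give

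$$|\Delta|\le\min(2\kappa e^{-\Lambda},\,2M/\kappa)\le2e^{-\Lambda/4}.$$

Throughout the right half-plane $|\Delta|\le2$. The harmonic measure of the slit $[1,\infty)$ in that half-plane is

$$\tfrac2\pi\,\mathrm{Re}\arcsin\kappa\ \ge\ \tfrac2\pi\,\mathrm{Re}\,\kappa/(1+|\kappa|).$$

The two-constants theorem now yields

$$|\Delta(\kappa)|\le2e^{-6z\,\mathrm{Re}\,\kappa}\qquad(|\kappa|\le k,\ \mathrm{Re}\,\kappa>0). \tag{3.12}$$

We study the entire matrix $P(\kappa)=T_1T_2^{-1}$. Such comparisons are standard in uniqueness proofs; see Bennewitz [4]. The task is to bound $P$ on a large disc without losing factors like $e^{Cz}$. The matrix $P$ has determinant one, and it inherits (3.7) and the consequences on the imaginary axis.

For $\mathrm{Re}\,\kappa>0$, the matrix $T_j$ maps $(1,0)$ to a multiple of $(1,\ell_j)$, and $(r_j(0,\kappa),1)$ to a multiple of $(r_j,1)$. The determinant fixes the second multiple. Multiplying out gives

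$$P=p\begin{pmatrix}1&-r_2\\ \ell_1&-\ell_1r_2\end{pmatrix}
+q\begin{pmatrix}-r_1\ell_2&r_1\\-\ell_2&1\end{pmatrix}
+\mathcal E\begin{pmatrix}-\ell_2&1\\-\ell_1\ell_2&\ell_1\end{pmatrix}, \tag{3.13}$$

where

$$p=\frac{e^{A_1-A_2}}{1-r_2\ell_2},\qquad q=\frac{e^{A_2-A_1}}{1-r_1\ell_1},\qquad \mathcal E=\Delta\,e^{2\kappa z+A_1+A_2}.$$

Let $C_0=\max(10M,1/z_0)$. When $|\kappa|\le k$ and $\mathrm{Re}\,\kappa\ge C_0$, we have $|r_j|,|\ell_j|\le1/10$ and $|\mathcal E|\le2e^{-2z\,\mathrm{Re}\,\kappa}\le1$. Thus

$$|P_{11}-p|\le\tfrac{|q|}{100}+\tfrac1{10},\qquad |P_{22}-q|\le\tfrac{|p|}{100}+\tfrac1{10},\qquad |pq|\le\big(\tfrac{100}{99}\big)^2.$$

Since $\|P\|\ge1$, in this region

$$\max(|p|,|q|)\le2\|P\|,\qquad \min(|P_{11}|,|P_{22}|)\le2+\|P\|/50. \tag{3.14}$$

*Step 1: a first bound on $P$.* The function $v=\log\|P\|$ is nonnegative, even and subharmonic. Put $k_1=k/20$ and $B_0=\max_{|\kappa|\le k_1}v$. Since $\|P^{-1}\|=\|P\|$,

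$$|\nu_1(\xi)-\nu_2(\xi)|\le B_0+\log2\qquad(|\xi|\le k_1).$$

Let $H$ be the Poisson integral of $(\nu_1+\nu_2)1_{\{|\xi|>k_1\}}$. Consider the half-annulus $k/2\le|\kappa|\le k$, $\mathrm{Re}\,\kappa>0$. There the kernel in (3.11) gives $[-k_1,k_1]$ a mass of at most $\mathrm{Re}\,\kappa/(6k)$. Therefore, for large $k$,

$$|\mathrm{Re}(A_1-A_2)|\le\tfrac16(B_0+\log2)+H,\qquad \mathrm{Re}(A_1+A_2)\le z\,\mathrm{Re}\,\kappa+H .$$

By (3.12), (3.13) and Lemma 3(i), on the half-annulus

$$v\le B_0/6+H+\log^+(1/\mathrm{Re}\,\kappa)+C.$$

Average this with respect to area. The logarithmic term has bounded mean. The area integral of $|\kappa-i\xi|^{-1}$ over $|\kappa|\le k$ is at most $2\pi k$. So Lemma 3(iii) bounds the mean of $H$ by

$$\frac Ck\int_{|\xi|>k_1}(\nu_1+\nu_2)\le C(1+z/k^3).$$

On the other hand, Poisson's inequality shows that $B_0$ is at most twice the mean of $v$ over any circle $|\kappa|=t$ with $k/2\le t\le k$. Hence $B_0\le B_0/3+C(1+z/k^3)$, and

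$$B_0\le B:=C_1(1+z/k^3)$$

for a constant $C_1\ge1$.

*Step 2: $P$ is bounded on a smaller disc.* Put $k_2=k_1/(4B)$. Then $1/k_2=80C_1(1/k+z/k^4)$, so we may assume that $k_2$ is large. Define

$$Q(\kappa)=P(\kappa)\exp(4B\kappa^2/k_1^2),\qquad K=\max_{|\xi|\le k_1}\|Q(i\xi)\|\ge1.$$

For $k_1/2<|\xi|\le k_1$ we have $\|Q(i\xi)\|<1$. So $K$ is attained at some $\xi_0$ with $|\xi_0|\le k_1/2$.

On $|\kappa|\le k_1$ we have $\|Q\|\le e^{5B}$. In either half-disc the harmonic measure of the arc is $\frac4\pi|\mathrm{Re}\arctan(\kappa/k_1)|$. This is at most $3|\mathrm{Re}\,\kappa|/k_1$ when $|\kappa|\le3k_1/4$. For such $\kappa$, therefore,

$$\|Q(\kappa)\|\le K\exp(15B|\mathrm{Re}\,\kappa|/k_1).$$

In particular $\|Q\|\le e^4K$ on the discs of radius $k_2$ about $0$ and about $i\xi_0$.

Let $\kappa_1=i\xi_0+C_0$. By Schwarz's lemma,

$$\|Q(\kappa_1)-Q(i\xi_0)\|\le2e^4KC_0/k_2\le K/10.$$

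At $i\xi_0$ both diagonal entries of $Q$ have modulus at least $K/2$. At $\kappa_1$ both therefore have modulus at least $0.4K$, while $\|Q(\kappa_1)\|\le1.1K$. The exponential factor in $Q(\kappa_1)$ has modulus at most $\exp(C_0^2/(k_1k_2))\le2$. Now (3.14) gives

$$0.4K\le4+1.1K/50,$$

so $K\le11$. It follows that

$$\|P(\kappa)\|\le11e^5\qquad(|\kappa|\le k_2). \tag{3.15}$$

*Step 3: recovering the values at $z$.* Put $\gamma_j=g_j(z)$ and consider the entire function

$$\Psi(\kappa)=2\kappa P_{12}(\kappa)-\gamma_1P_{22}(\kappa)+\gamma_2P_{11}(\kappa).$$

By (3.7), $\Psi(0)=(\gamma_2-\gamma_1)P_{11}(0)$, where $|P_{11}(0)|\ge1$. Also

$$\Psi(-\kappa)=-2\kappa P_{21}(\kappa)-\gamma_1P_{11}(\kappa)+\gamma_2P_{22}(\kappa).$$

On the circle $|\kappa|=k_2$, set $\varepsilon=e^{-z_0|\mathrm{Re}\,\kappa|}+1/(k_2|\mathrm{Re}\,\kappa|)$. Where $\mathrm{Re}\,\kappa\ge C_0$, (3.14) and (3.15) show that $p$ and $q$ are bounded. Lemma 3(ii) and (3.13) then give $P_{11}=p+O(\varepsilon)$, $P_{22}=q+O(\varepsilon)$, and

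$$P_{12}=\frac{\gamma_1q-\gamma_2p}{2\kappa}+O(\varepsilon),\qquad P_{21}=\frac{\gamma_2q-\gamma_1p}{2\kappa}+O(\varepsilon).$$

Thus $|\Psi(\pm\kappa)|\le Ck_2\varepsilon$. Where $|\mathrm{Re}\,\kappa|<C_0$, the same bound follows directly from (3.15).

Apply the mean value formula to $(1+\kappa^2/k_2^2)\Psi(\kappa)$, using the weight familiar from Carleman's formula. At $\kappa=k_2e^{i\theta}$ the weight has modulus $2|\cos\theta|$. We obtain

$$|\gamma_1-\gamma_2|\le C\int_0^{2\pi}\Big(k_2|\cos\theta|\,e^{-z_0k_2|\cos\theta|}+\frac1{k_2}\Big)d\theta\le\frac C{k_2}.$$

This is the required bound. ∎

Lemma 2 needs two building blocks. The first is a layer of drift that reflects almost nothing at low frequencies, but delays whatever passes through it.

**Lemma 4.** *Let $0<L_0\le1$ and $b>0$, and let $d$ be a positive integer with $h=b/d\le e^{-3}$. There is an $L_0$-Lipschitz drift $f$ on $[0,b]$, zero at both ends, such that:*

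(i) $L_0h/8\le\max|f|\le L_0h/2$;

(ii) $|T_{12}(b,\kappa)|\le(e^2h|\kappa|)^d$ *for* $|\kappa|\le1/h$;

(iii) $2A(b,1)\ge10^{-5}L_0^2\,bh^4-e^{-2d}$.

*Proof.* I use the antipodal construction associated with the Hobby–Rice theorem [9]. Given a unit vector $(u_0,\dots,u_{3d})$, cut $[0,b]$ into consecutive intervals of lengths $bu_i^2$. Let $f(0)=0$, and let $f'=L_0\,\mathrm{sign}\,u_i$ on the $i$th interval. Put $\Gamma(y)=\int_0^yf$.

Consider the $3d$ real numbers consisting of $f(jh)$ and $\Gamma(jh)$ for $1\le j\le d$, together with the first $d$ Taylor coefficients of $T_{12}(b,\cdot)$ at zero. They are continuous in $u$. They are also odd in $u$, because changing the sign of the drift conjugates $T$ by $\mathrm{diag}(1,-1)$. By the Borsuk–Ulam theorem they all vanish for some $u$. Fix the corresponding $f$.

The zeros at $jh$ give the upper bound in (i). Some linear piece of $f$ has length at least $h/4$, which gives the lower bound.

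On $|\kappa|=1/h$ we have $\|T(b,\kappa)\|\le\exp(b/h+\int|f|)\le e^{2d}$. Since $T_{12}$ has a zero of order at least $d$ at the origin, Schwarz's lemma gives (ii).

At $\kappa=0$ the matrix $T(y,0)$ has diagonal entries $\cosh\Gamma(y)$ and off-diagonal entries $-\sinh\Gamma(y)$. Hence $T(b,0)=I$, and variation of constants gives $\partial_\kappa T_{11}(b,0)=\int_0^b\cosh2\Gamma$. Dividing (3.11) by $\kappa$ and letting $\kappa\downarrow0$, we find

$$\frac1\pi\int\frac{\nu(\xi)}{\xi^2}\,d\xi=\int_0^b(\cosh2\Gamma-1)\ge2\int_0^b\Gamma^2 .$$

On a piece of length $l$, the function $\Gamma$ is a quadratic with $|\Gamma''|=L_0$, so its square has integral at least $L_0^2l^5/720$. There are at most $4d$ pieces, so $\sum l^5\ge bh^4/256$ by convexity. The last display is therefore at least $10^{-5}L_0^2bh^4$.

By (ii), $\nu(\xi)\le\frac12|T_{12}(b,i\xi)|^2\le\frac12e^{-2d}\xi^2$ for $|\xi|\le1$. By (3.11), $2A(b,1)\ge\frac1\pi\int_{|\xi|\ge1}\nu/\xi^2$. This proves (iii). ∎

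The second block is a small drift with a prescribed reflection coefficient. The construction is Marchenko's (see [2]). I include a proof for the sake of the bounds.

**Lemma 5.** *Let $R$ be analytic in the right half-plane, continuous on its closure, and real on the real axis. Suppose that $|R(\kappa)|\le\epsilon|1+\kappa|^{-3}$ with $\epsilon\le1/2$. Then $R=r(0,\cdot)$ for a drift $g$ on $[0,\infty)$ with $g(0)=0$ and $|g|,|g'|\le C\epsilon$, where $C$ is absolute.*

*Proof.* Write $\tilde\psi(\kappa)=\int_0^\infty e^{-2\kappa u}\psi(u)\,du$. By Paley–Wiener, $R=\tilde\rho$ for a real $\rho\in C^1(\mathbb R)$ vanishing on $(-\infty,0]$. The $L^2$ and supremum norms of $\rho$ and $\rho'$ are $O(\epsilon)$.

On $L^2(0,\infty)$ define

$$\rho_y(u)=\rho(y-u),\qquad (K_y\psi)(u)=\int_0^\infty\rho(y-u-v)\psi(v)\,dv .$$

By Plancherel, $\|K_y\|\le\epsilon$. So the system

$$\beta=\rho_y+K_y\alpha,\qquad \alpha=K_y\beta \tag{3.16}$$

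has a unique solution, of norm $O(\epsilon)$. The functions $\alpha,\beta$ are $C^1$ in $(y,u)$ and vanish for $u\ge y$. Define

$$g(y)=\beta(y,0)=\rho(y)+\langle\rho_y,\alpha\rangle.$$

Differentiating (3.16) and integrating by parts gives

$$\partial_y\alpha=g\rho_y+K_y(\partial_y+\partial_u)\beta,\qquad (\partial_y+\partial_u)\beta=K_y\,\partial_y\alpha .$$

By uniqueness, $\partial_y\alpha=g\beta$ and $(\partial_y+\partial_u)\beta=g\alpha$. The formula for $g$ now shows that $g(0)=0$ and $|g|,|g'|\le C\epsilon$.

The same two equations show that $e^{\kappa y}(1+\tilde\alpha,\,-\tilde\beta)$ solves (3.6). It is thus the first column of $T$, and (3.7) gives the second. Using (3.16), the components of the solution $T(R,1)^{\mathsf T}$ reduce to

$$e^{\kappa y}\int_y^\infty e^{-2\kappa u}(\rho+\alpha*\rho)(u)\,du,\qquad 
e^{-\kappa y}-e^{\kappa y}\int_y^\infty e^{-2\kappa u}(\beta*\rho)(u)\,du .$$

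The convolutions are bounded uniformly in $y$ and $u$, so both components are $O(e^{-y\,\mathrm{Re}\,\kappa})$. This is the $L^2$ solution, and $r(0,\kappa)=R(\kappa)$. ∎

**Proof of Lemma 2.** Set

$$L_0=\min(1,M,L),\qquad b=z/4,\qquad d=\lceil21\max(\Lambda,b)\rceil.$$

Let $f$ be the layer of Lemma 4, and write $T,\ell,A$ for its quantities at $y=b$. For $\Lambda\geq 1$ we have $h\ge\frac1{22}\min(b/\Lambda,1)$ and $e^{-3}d\ge\Lambda$. Abbreviate $\omega=\omega(z,\Lambda)$.

We choose two drifts $f_1,f_2$ on $[0,\infty)$ whose reflection coefficients at zero satisfy

$$R_2=\frac{e^{-2A}R_1}{1-\ell R_1},\qquad |R_2|\le\tfrac14, \tag{3.17}$$

and a number $a\ge z/2$. The drift $g_1$ is zero up to $a$, then runs through the layer $f$, and continues from $a+b$ with a translate of $f_1$. The drift $g_2$ is zero up to $a+b$ and continues with a translate of $f_2$.

*The case $z\le\Lambda^{3/4}$.* Here $\omega\le2z/\Lambda\le Ch$. Take $f_1=f_2=0$ and $a=z-y^*$, where $y^*$ maximizes $|f|$. Lemma 4(i) gives $|g_1(z)-g_2(z)|\ge c\omega$.

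*The case $z>\Lambda^{3/4}$.* Here $bh^4\ge c\omega$ and $\omega\ge\Lambda^{-1/4}$. Take $R_1=\epsilon(1+\kappa)^{-3}$ and define $R_2$ by (3.17). Since $\mathrm{Re}\,A\ge0$, we have $|R_2|\le2|R_1|$ when $\epsilon\le1/8$. Fix such an $\epsilon$, depending only on $L_0$, so small that Lemma 5 gives drifts $f_j$ with $|f_j|,|f_j'|\le L_0/2$.

By (3.7) and Lemma 4(ii), $|\ell|\le e^{-d}$ at $\kappa=1$. So Lemma 4(iii) gives, for large $\Lambda$,

$$R_1(1)-R_2(1)\ge\tfrac\epsilon8\big(1-e^{-c\omega}-4e^{-d}\big)\ge c'\omega .$$

To pass to the drifts, let $r_j(y)$ be the real reflection coefficient of $f_j$ at $\kappa=1$. By (3.9),

$$(r_1-r_2)'=\big(2+f_2(r_1+r_2)\big)(r_1-r_2)-(f_1-f_2)(1-r_1^2).$$

The coefficient of $r_1-r_2$ is at least $1$, and $r_1-r_2$ is bounded. Hence

$$c'\omega\le\int_0^\infty e^{-y}|f_1-f_2|\,dy\le\max_{[0,b]}|f_1-f_2|+e^{-b}.$$

Since $b\ge\Lambda^{3/4}/4$, for large $\Lambda$ there is $y^*\in[0,b]$ with $|f_1(y^*)-f_2(y^*)|\ge c'\omega/2$. Taking $a=z-b-y^*$ gives the required separation at $z$.

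*Closeness of the duration measures.* In both cases $g_0+g_j$ satisfies A1. Now let $r_j$ denote its reflection coefficient. By (3.10) and (3.17),

$$r_2(a_0,\kappa)=e^{-2\kappa(a+b-a_0)}R_2,\qquad r_1(a_0,\kappa)-r_2(a_0,\kappa)=-e^{-2\kappa(a-a_0)}\,T_{12}/T_{11}.$$

Here $a-a_0\ge b$. The ratio $-T_{12}/T_{11}$ is the reflection coefficient of the layer followed by zero drift, so its modulus is less than one. By Lemma 4(ii), its modulus is at most $e^{-d}$ when $b|\kappa|\le e^{-3}d$. In the sector $|\arg\kappa|\le\pi/3$, therefore,

$$|r_1(a_0,\kappa)-r_2(a_0,\kappa)|\le\eta(|\kappa|),\qquad \eta(t):=e^{-bt}\big(e^{-\Lambda}+1_{\{bt>\Lambda\}}\big).$$

Since $b\ge1/4$, we have $\int_0^\infty\eta\le8e^{-\Lambda}$.

For large $\Lambda$, both $|r_j(a_0,\kappa)|$ are at most $1/2$ in the sector. Formula (3.10) on $[0,a_0]$ and Lemma 3(i) now give

$$|r_1(0,\kappa)-r_2(0,\kappa)|\le4\eta(|\kappa|),\qquad |1-r_j(0,\kappa)|\ge\tfrac38e^{-2Ma_0}. \tag{3.18}$$

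By (3.8), $\Phi_{g_0+g_j}(s)\to0$ as $s\downarrow0$. This proves A2. Indeed, for a drift with $\int_0^\infty e^{-2G}<\infty$, the function $u_s(y)$ is at most the hitting probability $\int_y^\infty e^{-2G}\big/\int_0^\infty e^{-2G}$, with equality at $y=0$. That forces $2\Phi(s)\ge1/\int_0^\infty e^{-2G}$ for all $s$. On the left our drifts vanish, so A2 holds there too.

By (3.8) and (3.18), the difference $F=\Phi_{g_0+g_1}-\Phi_{g_0+g_2}$ extends analytically to $w=\kappa^2/2$ with $|\arg w|\le2\pi/3$, $w\neq 0$. There

$$|F(w)|\le Ce^{4Ma_0}|\kappa|\,\eta(|\kappa|).$$

Apply Cauchy's formula on the boundary $\mathcal C$ of this sector, oriented upwards. Since $(s-w)^{-1}=\int_0^\infty e^{-(s-w)\zeta}d\zeta$ for $s>0$, we get

$$F(s)=\int_0^\infty e^{-s\zeta}\chi(\zeta)\,d\zeta,\qquad \chi(\zeta)=\frac1{2\pi i}\int_{\mathcal C}F(w)e^{w\zeta}\,dw.$$

Differentiate in $s$ and compare with (3.2). By uniqueness of Laplace transforms, $\Pi_{g_0+g_1}-\Pi_{g_0+g_2}$ has density $-\chi$. On $\mathcal C$ we have $\mathrm{Re}\,w=-|w|/2$, so

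$$\int_0^\infty|\chi|\le\frac1\pi\int_{\mathcal C}|F(w)|\,\frac{|dw|}{|w|}\le Ce^{4Ma_0}\int_0^\infty\eta\le Ce^{4Ma_0-\Lambda}.$$

This proves Lemma 2, and with it both theorems. ∎
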